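\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}

\title{\bf Sharp Rates for Maximin Sampling Designs in Two-phase Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-phase study measures its expensive variables on one subsample, which often has to serve many parameters. Wang, Wang and Miao proposed the sampling rule that maximizes the smallest relative reduction of the efficiency bound over the components of a parameter. In fixed dimension, they estimated this rule at the square root of the rate available for the conditional variances. This paper strengthens both the design and its estimation. We characterize the maximin rule that protects all linear contrasts within prescribed blocks of components. We then learn it from a pilot sample of size $m$ by a procedure in which the errors of the conditional mean and variance estimators enter only through their squares. For $d\ge2$ means in blocks of bounded size, with $\beta$-H\"older conditional moments in $q$ covariates and attainable gain at most $\mu$, the minimax loss of gain is shown to be of exact order
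\[
\min\Big\{\mu,\ m^{-2\beta/(2\beta+q)}+\sqrt{\mu\log d/m}\Big\}.
\]
The number of parameters may therefore be almost exponential in the pilot size. Finally, at a fixed distribution and under the original assumptions, we remove the square root from the convergence rate of the original estimator of the global maximin rule.
\end{abstract}

\section{Introduction}
In many biomedical studies, some variables are available for a whole cohort while others require an assay or a chart review. A two-phase design records the cheap variables first and uses them to decide whose expensive variables to measure. For one parameter, the best sampling rule is a version of the Neyman allocation. With several parameters, a rule that is good for one of them can be worse than uniform sampling for another.

\citet{WWM} resolve this conflict by a maximin criterion. Their Theorem~2 obtains, from a finite-dimensional program, the rule that maximizes the smallest componentwise relative improvement over a benchmark rule. Their Theorem~5 shows that a plug-in estimator of this rule has error $O_P[\{(n\kappa_n)^{-\delta}+\kappa_n\}^{1/2}]$. Here $n$ is the cohort size, $\kappa_n$ is the pilot fraction, and $(n\kappa_n)^{-\delta}$ is the accuracy of the estimated conditional means and variances. The dimension is fixed, and the program must have a unique solution with quadratic growth. They leave high-dimensional parameters as a topic for future work.

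Related work with covariates mostly uses scalar or smooth criteria. \citet{Yang} develop A-optimal multiwave designs, \citet{KB} give inference under multiwave sampling with rules aimed at one coordinate, and \citet{LZC} make active sampling robust by interpolating with the uniform rule. In a related querying problem, \citet{SDZ} point out that no rule need be best for all contrasts, and consistently estimate the rule minimizing a weighted trace. For adaptive experiments, \citet{LO} give rates for propensity scores learned under smooth information criteria, and \citet{LS} obtain nearly sharp second-order rates for linear functionals. A worst-case variance criterion has been studied for the means of finitely many groups without covariates, where each observation informs one group \citep{AGS,ACE25,ACE26}. There the relative regret decays as the inverse square root of the sample size, and one term of our rate is a counterpart of this fact.

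Three questions about the maximin design remain. First, improving every component does not protect their differences, which matter when treatments are compared. Second, it is not known whether the square root in the rate is necessary. Third, it is not known how the pilot must grow with the number of parameters. Our contributions are as follows.
\begin{itemize}
\item We solve the maximin problem over all contrasts within blocks of components (Theorem~\ref{thm:design}). Singleton blocks recover Theorem~2 of \citet{WWM}, and a single block gives domination in the Loewner order. We add uniqueness, a quadratic growth inequality, and an exact criterion for strict improvement.
\item We construct an estimated rule with a finite-sample guarantee that is quadratic in the errors of the conditional means and variances, logarithmic in the dimension, and adaptive to the attainable gain (Theorem~\ref{thm:upper}). No uniqueness or curvature is assumed for the dual program. A matching lower bound determines the minimax rate jointly in the pilot size, the dimension and the gain (Theorem~\ref{thm:minimax}). This is our main result. To our knowledge, no lower bound was previously available for this problem.
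\item We show that the original plug-in estimator has error $O_P\{(n\kappa_n)^{-\delta}+\kappa_n\}$ under the original assumptions (Theorem~\ref{thm:plugin}). We also show that this improvement in the supremum norm cannot hold uniformly over distributions, for any estimator (Proposition~\ref{prop:sup}).
\end{itemize}
All proofs are in the Supplementary Materials at the end of the paper.

\section{Two-phase design and the maximin criterion}
Let $(V_i,U_i)$, $i=1,\dots,n$, be independent copies of $(V,U)$. The first-phase variable $V$ is always observed. A sampling rule is a measurable function $\rho$ with values in $(0,1]$, and $U$ is measured with probability $\rho(V)$. We write $Pf$ for the integral of a possibly random function $f$ against the law of $V$, and $\|f\|_2$ for its $L_2$ norm. The budget constraint is $P\rho\le\varpi$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|_{\op}$.

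Let $\theta_0\in\mathbb R^d$ have full-data efficient influence function $\psi$, and put $\Pi(V)=E(\psi\mid V)$ and $\Sigma(V)=\Var(\psi\mid V)$. In a locally nonparametric model, the efficiency bound under $\rho$ is
\[
\cV(\rho)=P(\Sigma/\rho)+\Var\{\Pi(V)\};
\]
see Lemma~1 of \citet{WWM}. As in that paper, rules are compared through this matrix.

Fix a benchmark rule $\rho_0$ and a partition of $\{1,\dots,d\}$ into blocks. A subscript $I$ denotes the subvector or principal submatrix for block $I$, and $D(X)$ is the block-diagonal part of a matrix $X$. The following condition is assumed throughout.
\begin{condition}\label{c1}
$P\rho_0=\varpi\in(0,1)$, $\rho_0$ is bounded away from zero, $E|\psi|^2<\infty$, and each $\Sigma_I(V)$ is almost surely positive definite.
\end{condition}
Define the gain of a rule, and the attainable gain, by
\[
M(\rho)=\inf_{a}\Big\{1-\frac{a^\top\cV(\rho)a}{a^\top\cV(\rho_0)a}\Big\},\qquad M_*=\sup_{P\rho\le\varpi}M(\rho),
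\]
where $a$ ranges over the nonzero vectors supported on a single block. The gain is $-\infty$ if some $P(a^\top\Sigma a/\rho)$ is infinite. Clearly $0\le M_*\le1$. We say that $\rho$ dominates $\rho_0$ if $M(\rho)>0$.

For singleton blocks, $M$ is the criterion of \citet{WWM}. For a single block, it is invariant under invertible linear reparametrization, and domination means that $\cV(\rho_0)-\cV(\rho)$ is positive definite. The distinction can be large. In the example of Section~\ref{s:example}, the componentwise maximin rule raises the bound for $\theta_{01}-\theta_{02}$ by $54\%$, whereas the single-block rule lowers the bound for every contrast by at least $10\%$.

\section{Maximin design for blocks of parameters}
Let $B=D\{\cV(\rho_0)\}$, and let $\cW$ be the set of block-diagonal positive semidefinite matrices of trace one. For $W\in\cW$, put
\[
s_W(v)=\tr\big[WB^{-1/2}D\{\Sigma(v)\}B^{-1/2}\big].
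\]
The set $\cW$ is the convex hull of the matrices $aa^\top$ with $a$ a unit vector supported on one block. Hence $M(\rho)=\inf_{W\in\cW}P\{s_W(1/\rho_0-1/\rho)\}$. For $z=(W,\lambda)$ with $\lambda>0$, define
\begin{gather*}
\cL(\rho;z)=P\{s_W(1/\rho_0-1/\rho)\}-\lambda(P\rho-\varpi),\\
r(s,\lambda)=\min\{1,\sqrt{s/\lambda}\},\qquad \rho_z=r(s_W,\lambda),\qquad H(z)=\cL(\rho_z;z).
\end{gather*}

\begin{theorem}\label{thm:design}
The function $H$ is convex and has a minimizer $z_*=(W_*,\lambda_*)$ on $\cW\times(0,\infty)$. For any minimizer, the rule $\rho_*=\rho_{z_*}$ has the following properties.
\begin{enumerate}
\item[(i)] $P\rho_*=\varpi$ and $M(\rho_*)=H(z_*)=M_*$.
\item[(ii)] Every rule $\rho$ satisfies
\begin{equation}\label{eq:growth}
M_*-M(\rho)+\lambda_*(P\rho-\varpi)\ \ge\ \lambda_*P\{(\rho-\rho_*)^2/\rho\}.
\end{equation}
In particular, $\rho_*$ is the almost surely unique maximin rule.
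\item[(iii)] $M_*=0$ if and only if $\rho_0=\rho_z$ almost surely for some $z$. Thus the uniform rule can be dominated within the budget if and only if no $s_W(V)$, $W\in\cW$, is almost surely constant.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{s:design}. Matrix weights are the classical device for E-optimal designs \citep{Puk}. The proof verifies a saddle point directly, so it does not use norm compactness of the set of rules, which fails for continuous $V$. For estimation, the useful part is (ii). The weight $W_*$ may be far from unique, especially when $d$ is large, but any rule with nearly optimal gain and nearly correct budget is close to $\rho_*$.

\section{Estimation of the maximin sampling rule}
\subsection{Updating the weights on the pilot sample}
When the law of $V$ is unknown, an estimated rule meets the population budget only approximately. We therefore use the loss
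\[
\ell(\rho)=|M_*-M(\rho)|+|P\rho-\varpi|.
\]
If $P\rho=\varpi$, this is the gain lost relative to $\rho_*$.

Draw a simple random pilot sample of size $m$, where $4\le m\le n/2$. Reserve $T=\lfloor m/2\rfloor$ of its subjects, labelled $1,\dots,T$. The other pilot subjects form the training sample. From them, construct by any method estimates $\hat\psi$ and $\hat\Pi$, and symmetric block-diagonal estimates $\hat\Sigma(\cdot)$ and $\hat B$. Their errors are
\begin{align*}
\varepsilon&=\max_I\big(P\|\hat\Sigma_I-\Sigma_I\|_{\op}^2\big)^{1/2}+\max_I\big(P|\hat\Pi_I-\Pi_I|^2\big)^{1/2},\\
\zeta&=\|\hat B-B\|_{\op}+\max_I\big(E|\hat\psi_I-\psi_I|^2\big)^{1/2}.
\end{align*}
In this subsection, expectations and probabilities are conditional on the training sample.

\begin{condition}\label{c2}
For a known constant $A\ge2$: (a) $1/A\le\rho_0\le1-1/A$; (b) for all $v$, the eigenvalues of $D\{\Sigma(v)\}$, $B$, $\hat\Sigma(v)$ and $\hat B$ lie in $[1/A,A]$; (c) $E(\max_I|\hat\psi_I-\hat\Pi_I|^4\mid V)\le A$.
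\end{condition}
For the estimates, (b) can be enforced by clipping eigenvalues. Part (c) is a fourth-moment bound when $d$ is fixed. It holds for every $d$ when the block sizes and the coordinates of $\hat\psi-\hat\Pi$ are bounded. Under Condition~\ref{c2} we have $A^{-2}\le s_W\le A^2$, so $P\rho_*=\varpi$ forces $A^{-2}\le\lambda_*\le A^4$. Then \eqref{eq:growth} gives
\begin{equation}\label{eq:l2}
\|\rho-\rho_*\|_2^2\le A^2\ell(\rho)\quad\text{for every rule }\rho.
\end{equation}

Put $L=\log(2d)$, $\Lambda=[A^{-2}/2,\,2A^4]$, $\hat s_W=\tr(W\hat B^{-1/2}\hat\Sigma\hat B^{-1/2})$ and
\[
Y=\hat B^{-1/2}D\{(\hat\psi-\hat\Pi)(\hat\psi-\hat\Pi)^\top\}\hat B^{-1/2}.
\]
For $t=1,\dots,T$, carry out the following steps.
\begin{enumerate}
\item Set $\eta_t=L^{1/2}\{1+\sum_{i<t}(\|G_i\|_{\op}^2+g_i^2)\}^{-1/2}$. Let $W_t$ be $\exp(-\eta_t\sum_{i<t}G_i)$ divided by its trace, and let $\lambda_t$ be the point of $\Lambda$ nearest to $1-\eta_t\sum_{i<t}g_i$.
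\item Form the rule $\rho_t=r(\hat s_{W_t},\lambda_t)$.
\item Evaluate it on subject $t$:
\[
G_t=Y(V_t,U_t)\{1/\rho_0(V_t)-1/\rho_t(V_t)\},\qquad g_t=\rho_0(V_t)-\rho_t(V_t).
\]
\end{enumerate}
These steps are one computational pass through data already collected. They need no additional sampling waves.

Let $\bar\rho=T^{-1}\sum_{t=1}^T\rho_t$, and let $Q$ be the empirical law of $V$ outside the pilot. The estimated rule is
\[
\hat\rho=\begin{cases}\bar\rho\,Q\rho_0/Q\bar\rho,&Q\bar\rho\ge Q\rho_0,\\
1-(1-\bar\rho)(1-Q\rho_0)/(1-Q\bar\rho),&\text{otherwise}.\end{cases}
\]
It satisfies $Q\hat\rho=Q\rho_0$ and $A^{-4}/2\le\hat\rho\le1$. Suppose that $\kappa=m/n\le A^{-4}/2$. As in two-stage experiments \citep{HHK}, we can then sample each remaining subject with probability $\{\hat\rho(V_i)-\kappa\}/(1-\kappa)$. The pooled sampling rule is $\hat\rho$, and the expected number of measured subjects, pilot included, is exactly $n\varpi$.

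\begin{theorem}\label{thm:upper}
Let $\nu=\zeta+\sqrt{\log(2d)/m}$. Under Condition~\ref{c2}, there is a constant $C$ depending only on $A$ such that
\begin{equation}\label{eq:upper}
E\ell(\hat\rho)+E\|\hat\rho-\rho_*\|_2^2\le C\big(\varepsilon^2+\nu^2+\nu\sqrt{M_*}\big).
\end{equation}
If $M_*>0$, the probability that $\hat\rho$ fails to dominate $\rho_0$ is at most the right side of \eqref{eq:upper} divided by $M_*$. If the law of $V$ is known, the same conclusions hold with $P$ in place of $Q$, and then $P\hat\rho=\varpi$.
\end{theorem}
The proof is in Section~\ref{s:upper}, and it rests on two observations. For fixed weights, $\rho_z$ maximizes the Lagrangian, so using $\hat\Sigma$ in Step~2 has only a second-order cost. The weights themselves are sensitive to first-order errors, and they are updated from squared residuals instead of from $\hat\Sigma$. The second observation is that the variance of an update is controlled by $\|\rho_t-\rho_0\|_2^2$, which in turn is controlled by the dual objective. This produces the factor $\sqrt{M_*}$.

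The optimization tools are known ones. We play multiplicative weights against a best response \citep{FS}, in stochastic \citep{NJLS}, matrix \citep{TRW} and scale-adaptive \citep{OP} form. Second-order dependence on nuisance errors is also the aim of orthogonal statistical learning \citep{FoS}.

\subsection{The minimax rate}
Consider the mean $\theta_0=EU$ with the benchmark $\rho_0\equiv\varpi$ and blocks of size at most $k$. Fix $\beta>0$ and $K_0\ge1$. Let $\mathcal H$ be the H\"older ball of functions on $[0,1]^q$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $K_0$, those of highest order being $(\beta-\lceil\beta\rceil+1)$-H\"older with constant $K_0$. For $0<\mu\le1$, let $\cF_\mu$ consist of the laws of $(V,U)$ on $[0,1]^q\times[-1,1]^d$ such that
\begin{itemize}
\item $E(U_j\mid V=\cdot)$ and $E(U_iU_j\mid V=\cdot)$ belong to $\mathcal H$ for all coordinates $i,j$ in a common block;
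\item the eigenvalues of every $\Sigma_I(v)$ are at least $1/4$, and $M_*\le\mu$.
\end{itemize}
The law of $V$ is unrestricted. A \emph{pilot procedure} observes $V_1,\dots,V_n$, measures $U$ on at most $m$ subjects, and returns a rule $\check\rho$. It may randomize, and it may select each subject using all earlier measurements.

\begin{theorem}\label{thm:minimax}
For all $d\ge2$, $4\le m\le n/2$ and $0<\mu\le1$,
\[
\inf_{\check\rho}\sup_{\cF_\mu}E\ell(\check\rho)\ \asymp\ \inf_{\check\rho}\sup_{\cF_\mu}E\|\check\rho-\rho_*\|_2^2\ \asymp\ \min\Big\{\mu,\ m^{-\frac{2\beta}{2\beta+q}}+\sqrt{\frac{\mu\log d}{m}}\Big\}.
\]
The infima are over pilot procedures, and the implied constants depend only on $\beta,q,K_0,k,\varpi$. The lower bounds hold even if $V$ is known to be uniform. When the minimum equals $\mu$, the rate is attained by $\rho_0$. Otherwise it is attained by $\hat\rho$ with piecewise polynomial estimates, whose construction does not use $\mu$.
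\end{theorem}
The proof is in Section~\ref{s:minimax}. The theorem gives the order of the required pilot size: the minimax loss is $o(\mu)$ if and only if
\[
m\gg\mu^{-1-q/(2\beta)}+\mu^{-1}\log d.
\]
For fixed $d$ and $\mu$, the rate is $m^{-2\beta/(2\beta+q)}+m^{-1/2}$, with an elbow at $\beta=q/2$. For comparison, the regression exponent over $\mathcal H$ is at best $\delta=\beta/(2\beta+q)$, so Theorem~5 of \citet{WWM} yields at best $m^{-\beta/(2\beta+q)}$ for the squared error. The minimax rate is polynomially smaller for every $\beta$ and $q$.

\begin{remark}\label{rem}
The elbow is caused by competition between parameters. If $d=1$ and the law of $V$ is known, \eqref{eq:second} below shows that the plug-in rule with exact budget has loss $O(\varepsilon^2)$. For $d=2$, Section~\ref{s:minimax} exhibits two laws with the same $\Pi$, $B$ and law of $V$, whose conditional variances differ by at most $\Delta$ but whose maximin rules are at squared $L_2$ distance at least $c\Delta$. Hence a rule that sees the pilot only through arbitrary estimates of accuracy $\varepsilon$ cannot guarantee loss $o(\varepsilon)$. This is why the procedure returns to the residuals.
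\end{remark}

\subsection{The plug-in rule at a fixed distribution}
We now take singleton blocks, fixed $d$ and a fixed distribution, and revisit the estimator of \citet{WWM}. Write $\sigma_j^2=\Sigma_{jj}$ and $b_j=B_{jj}$. For $w$ in the probability simplex, let $s_w=\sum_jw_j\sigma_j^2/b_j$ and $\rho_w=r(s_w,\lambda_w)$, where $\lambda_w$ solves $P\rho_w=\varpi$. Put $J(w)=P\{s_w(1/\rho_0-1/\rho_w)\}$.

Their pilot is selected by independent Bernoulli$(\kappa_n)$ indicators $R_{1i}$ and yields estimates $\tilde\Pi_j$ and $\tilde\sigma_j$. With $P_n$ the cohort average, set
\[
\tilde b_j=P_n(\tilde\sigma_j^2/\rho_0)+P_n(\tilde\Pi_j-P_n\tilde\Pi_j)^2,\qquad \tilde s_w=\sum_jw_j\tilde\sigma_j^2/\tilde b_j.
\]
Let $\tilde\rho_w=r(\tilde s_w,\tilde\lambda_w)$, where $\tilde\lambda_w$ solves $P_n\{(1-R_1)\tilde\rho_w\}=\varpi-\kappa_n$. Their estimator is $\tilde\rho_{\mathcal G}=\tilde\rho_{\tilde w}$, where $\tilde w$ minimizes $\tilde J(w)=P_n\{\tilde s_w(1/\rho_0-1/\tilde\rho_w)\}$. The next condition collects the assumptions of their Theorem~5 that we need.

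\begin{condition}\label{c3}
(a) Each $\Pi_j$ is bounded, and each $\sigma_j$ is bounded away from zero and infinity. (b) $\kappa_n\to0$, $n\kappa_n\to\infty$, and $\|\tilde\Pi_j-\Pi_j\|_\infty+\|\tilde\sigma_j-\sigma_j\|_\infty=O_P\{(n\kappa_n)^{-\delta}\}$ for all $j$ and some $\delta\in(0,1/2]$. (c) $J$ has a unique minimizer $w_*$, and $J(w)-J(w_*)\ge c|w-w_*|^2$ near $w_*$ for some $c>0$.
\end{condition}
\begin{theorem}\label{thm:plugin}
Under Condition~\ref{c3}, $\|\tilde\rho_{\mathcal G}-\rho_*\|_\infty=O_P\{(n\kappa_n)^{-\delta}+\kappa_n\}$.
\end{theorem}
This is the square of the earlier bound, and it equals the rate that \citet{WWM} obtain for a scalar parameter. The proof, in Section~\ref{s:plugin}, compares derivatives of the two objectives instead of their values, following a standard principle of perturbation analysis \citep{BS}. Its constant depends on the curvature in Condition~\ref{c3}(c). The next result, proved in Section~\ref{s:sup}, shows that the square root of the regression rate reappears when uniformity is required in this norm.

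\begin{proposition}\label{prop:sup}
In the setting of Theorem~\ref{thm:minimax} with $d=2$, there is $c>0$, not depending on $m$ or $n$, such that $\inf_{\check\rho}\sup_{\cF_1}E\|\check\rho-\rho_*\|_\infty\ge c\,m^{-\beta/(4\beta+2q)}$.
\end{proposition}

\section{Discussion}
The maximin design can protect contrasts as well as components, and the price of learning it depends only logarithmically on the number of parameters. Our guarantees concern the efficiency bound under the learned rule. The distribution of a final estimator that reuses the pilot is a separate question; see \citet{LO} and \citet{KB}.

Two limitations remain. Theorem~\ref{thm:upper} applies to general influence functions, but the error $\zeta$ enters it at first order, and we prove sharpness only for means. When $\psi$ contains nonparametric nuisance functions, a further bias correction may help. Also, the constants depend on the block size, so the optimal rate for a single block of growing dimension is not determined here.

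\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
{\noindent\LARGE\bf Supplementary Materials}

\section{Example}\label{s:example}
Let $V$ be uniform on $\{1,2\}$, $\rho_0\equiv\varpi\le1/2$, $U=(X+Z,X-Z)^\top$ and $\theta_0=EU$. Given $V$, let $X$ and $Z$ be independent and centered. Their conditional variances at $V=1,2$ are $(1,196)$ for $X$ and $(1,4)$ for $Z$.

Both components of $U$ have conditional variances $(2,200)$. The componentwise maximin rule is therefore their common Neyman rule $\varpi(2/11,20/11)$. It multiplies the bound for $\theta_{01}-\theta_{02}=2EZ$ by $(11/2+4\cdot11/20)/5=1.54$.

The rule $\varpi(2/3,4/3)$ multiplies the bound for $EZ$ by $0.9$, and that for $EX$ by $148.5/197<0.9$. The bound matrix is diagonal in these coordinates, so every contrast improves by at least $10\%$. Since this is the Neyman rule for $EZ$, it is the single-block maximin rule, and $M_*=0.1$.

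\section{Technical Details}
The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the quantities allowed in the statement being proved.

\subsection{Proof of Theorem~\ref{thm:design}}\label{s:design}
\begin{proof}
For $s,\lambda>0$, write $r=r(s,\lambda)$ and $\varphi(s,\lambda)=s/r+\lambda r$. Thus $\varphi=2\sqrt{s\lambda}$ if $s\le\lambda$, and $\varphi=s+\lambda$ otherwise. For $x\in(0,1]$,
\[
\frac sx+\lambda x-\varphi(s,\lambda)=\Big(\lambda-\frac s{r^2}\Big)(x-r)+\frac{s}{r^2}\frac{(x-r)^2}{x}\ \ge\ \lambda\frac{(x-r)^2}{x}.
\]
Indeed, $s/r^2=\lambda$ if $r<1$, while $s/r^2\ge\lambda$ and $x\le r$ if $r=1$. Integration gives
\begin{equation}\label{eq:basic}
H(z)-\cL(\rho;z)\ge\lambda P\{(\rho-\rho_z)^2/\rho\}.
\end{equation}
The function $\varphi$ is a minimum of linear functions and so is concave. It satisfies $\partial_s\varphi=1/r$ and $\partial_\lambda\varphi=r$. Hence
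\[
H(W,\lambda)=P(s_W/\rho_0)+\lambda\varpi-P\varphi(s_W,\lambda)
\]
is convex. Set $\varphi(s,0)=s$. Since $\varphi\le s+2\sqrt{s\lambda}$, the function $H$ is continuous on $\cW\times[0,\infty)$ and tends to infinity as $\lambda\to\infty$, uniformly in $W$. It therefore has a minimizer. Because $s_W>0$ almost surely, dominated convergence shows that the right derivative in $\lambda$ at zero is $\varpi-1<0$. Thus $\lambda_*>0$, and stationarity in $\lambda$ gives $P\rho_*=\varpi$.

Write $s_*=s_{W_*}$, fix $W\in\cW$, and for $0<t\le1$ put
\[
f_t=t^{-1}\{\varphi(s_*+t(s_W-s_*),\lambda_*)-\varphi(s_*,\lambda_*)\}.
\]
Minimality gives $Pf_t\le P\{(s_W-s_*)/\rho_0\}$. By concavity, $f_t$ increases to $(s_W-s_*)/\rho_*$ as $t\downarrow0$. Both $f_1$ and $s_*/\rho_*\le s_*+\lambda_*$ are integrable, so monotone convergence yields
\[
P\{s_W(1/\rho_0-1/\rho_*)\}\ge P\{s_*(1/\rho_0-1/\rho_*)\}=H(z_*).
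\]
Hence $M(\rho_*)=H(z_*)$. For any rule $\rho$, \eqref{eq:basic} now gives
\[
M(\rho)-\lambda_*(P\rho-\varpi)\le\cL(\rho;z_*)\le M(\rho_*)-\lambda_*P\{(\rho-\rho_*)^2/\rho\}.
\]
This proves (i) and (ii).

If $M_*=0$, then $\rho_0$ is a maximin rule, so it equals $\rho_{z_*}$. Conversely, if $\rho_0=\rho_z$, then $M_*\le H(z)=\cL(\rho_0;z)=0$. Finally, $\rho_z=\varpi$ is equivalent to $s_W=\lambda\varpi^2$. This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{s:upper}
Let $\cZ=\cW\times\Lambda$. For $x=(G,g)$, with $G$ symmetric and block-diagonal and $g$ real, put $\langle x,z\rangle=\tr(GW)+g\lambda$ and $\|x\|_*^2=\|G\|_{\op}^2+g^2$. This norm is dual to $\|z\|=(\|W\|_{\rm tr}^2+\lambda^2)^{1/2}$, where $\|\cdot\|_{\rm tr}$ is the trace norm. The following regret bound is of the type given by \citet{OP}; we include its proof.

\begin{lemma}\label{lem:ftrl}
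Given any sequence $x_t=(G_t,g_t)$, define $z_t=(W_t,\lambda_t)$ by Step~1 of the procedure. Then
\[
\sum_{t=1}^T\langle x_t,z_t\rangle-\min_{z\in\cZ}\sum_{t=1}^T\langle x_t,z\rangle\le C\Big\{L\Big(1+\sum_{t=1}^T\|x_t\|_*^2\Big)\Big\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\Omega(z)=\tr(W\log W)+\log d+(\lambda-1)^2/2$, so that $0\le\Omega\le CL$ on $\cZ$. Put $X_t=\sum_{i\le t}x_i$ and $f_t(z)=\langle X_{t-1},z\rangle+\Omega(z)/\eta_t$. The formulas for $W_t$ and $\lambda_t$ give
\[
\eta_t\{f_t(z)-f_t(z_t)\}\ge\tr\{W(\log W-\log W_t)\}+(\lambda-\lambda_t)^2/2\ge\|z-z_t\|^2/2.
\]
The last step is the quantum Pinsker inequality $\tr\{W(\log W-\log W')\}\ge\|W-W'\|_{\rm tr}^2/2$ for positive semidefinite matrices of trace one \citep[Chapter~5]{Wat}.

Let $a_t=\|x_t\|_*$, $N_t=1+\sum_{i\le t}a_i^2$, $\Phi_0=0$ and $\Phi_t=\min_z\{f_t(z)+\langle x_t,z\rangle\}$. Since $\eta_t$ is nonincreasing and $\Omega\ge0$, we have $f_t(z_t)\ge\Phi_{t-1}$. The diameter of $\cZ$ is at most $C$, so
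\[
\Phi_t\ge\Phi_{t-1}+\langle x_t,z_t\rangle-\min(\eta_ta_t^2/2,\,Ca_t).
\]
Also $\Phi_T\le\min_z\langle X_T,z\rangle+C\sqrt{LN_T}$. The claim follows by summing over $t$, because
\[
\min(\eta_ta_t^2/2,\,Ca_t)\le\frac{C\sqrt L\,a_t^2}{\max(\sqrt{N_{t-1}},a_t)}\le\frac{C\sqrt L\,a_t^2}{\sqrt{N_t}}\le C\sqrt L\big(\sqrt{N_t}-\sqrt{N_{t-1}}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We condition on the training sample. Both $s_W$ and $\hat s_W$ take values in $[A^{-2},A^2]$. On $[A^{-2},A^2]\times\Lambda$, the functions $r$ and $1/r$ are bounded and Lipschitz.

\medskip\noindent\emph{Step 1: errors from the training sample.}
We claim that, for every $W\in\cW$ and bounded function $h$,
\begin{gather}
\|\hat s_W-s_W\|_2\le C(\varepsilon+\zeta),\label{eq:shat}\\
\big|E\{\tr(WY)h(V)\}-P(s_Wh)\big|\le C\{\zeta\|h\|_2+(\varepsilon^2+\zeta^2)\|h\|_\infty\}.\label{eq:bias}
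\end{gather}
By convexity, it suffices to take $W=aa^\top$ with $a$ a unit vector on one block. Put $b=B^{-1/2}a$ and $\hat b=\hat B^{-1/2}a$, which are supported on that block. The formula $B^{-1/2}=(2/\pi)\int_0^\infty(B+t^2)^{-1}dt$ and the resolvent identity give $|\hat b-b|\le C\zeta$. Since $s_W=b^\top\Sigma b$ and $\hat s_W=\hat b^\top\hat\Sigma\hat b$, inequality \eqref{eq:shat} follows.

Let $e=\psi-\Pi$ and $\hat e=\hat\psi-\hat\Pi$. Then $\tr(WY)=(\hat b^\top\hat e)^2$. As $E(e\mid V)=0$,
\begin{align*}
E\{\tr(WY)\mid V\}-s_W={}&(\hat b^\top\Sigma\hat b-b^\top\Sigma b)+2E\{(\hat b^\top e)\,\hat b^\top(\hat\psi-\psi)\mid V\}\\
&+E[\{\hat b^\top(\hat e-e)\}^2\mid V].
\end{align*}
The first term is bounded by $C\zeta$. The second has $L_2$ norm at most $C\zeta$, by the conditional Cauchy--Schwarz inequality. The third has $L_1$ norm at most $C(\varepsilon^2+\zeta^2)$. This proves \eqref{eq:bias}.

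\medskip\noindent\emph{Step 2: two bounds for $\rho_t$.}
The rule $\rho_t$ maximizes the version of $\cL(\cdot\,;z_t)$ in which $\hat s_{W_t}$ replaces $s_{W_t}$. Therefore
\begin{equation}\label{eq:second}
\begin{aligned}
H(z_t)-\cL(\rho_t;z_t)&\le P\{(s_{W_t}-\hat s_{W_t})(1/\rho_t-1/\rho_{z_t})\}\\
&\le C\|\hat s_{W_t}-s_{W_t}\|_2^2\le C(\varepsilon^2+\zeta^2).
\end{aligned}
\end{equation}
Next, $\cL(\rho_0;z_t)=0$, so \eqref{eq:basic} gives $\|\rho_{z_t}-\rho_0\|_2^2\le CH(z_t)$. Together with \eqref{eq:shat}, this yields
\begin{equation}\label{eq:self}
\|\rho_t-\rho_0\|_2^2\le C\{H(z_t)+\varepsilon^2+\zeta^2\}.
\end{equation}

\medskip\noindent\emph{Step 3: the duality gap.}
Let $u^2=T^{-1}\sum_tE\|\rho_t-\rho_0\|_2^2$. Let $\bar x_t$ be the conditional mean of $x_t=(G_t,g_t)$ given subjects $1,\dots,t-1$. Both $z_t$ and $\rho_t$ are determined by those subjects. Condition~\ref{c2} gives $E(\|Y\|_{\op}^2\mid V)\le A^3$, and hence
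\[
\sum_tE\|x_t\|_*^2\le CTu^2,\qquad\sum_tE\|\bar x_t-x_t\|_*^2\le CTu^2.
\]
Following \citet{NJLS}, apply Lemma~\ref{lem:ftrl} to the auxiliary sequence $\bar x_t-x_t$. The resulting points $z_t'$ are predictable, so $E\langle\bar x_t-x_t,z_t'\rangle=0$. By Jensen's inequality,
\[
E\max_{z\in\cZ}\sum_t\langle x_t-\bar x_t,z\rangle\le C\{L(1+Tu^2)\}^{1/2}.
\]
Applying the lemma also to $x_t$, and using $E\langle x_t,z_t\rangle=E\langle\bar x_t,z_t\rangle$, we obtain
\begin{equation}\label{eq:reg}
\frac1T\sum_tE\langle\bar x_t,z_t\rangle\le E\min_{z\in\cZ}\frac1T\sum_t\langle\bar x_t,z\rangle+C(\nu^2+\nu u).
\end{equation}
By \eqref{eq:bias} with $h=1/\rho_0-1/\rho_t$,
\begin{equation}\label{eq:xbar}
\sup_{z\in\cZ}|\langle\bar x_t,z\rangle-\cL(\rho_t;z)|\le C(\zeta\|\rho_t-\rho_0\|_2+\varepsilon^2+\zeta^2).
\end{equation}
Define
\[
\underline M(\rho)=\min_{z\in\cZ}\cL(\rho;z),\qquad\Gamma=\frac1T\sum_tEH(z_t)-E\underline M(\bar\rho).
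\]
Concavity in $\rho$ gives $T^{-1}\sum_t\cL(\rho_t;z)\le\cL(\bar\rho;z)$. Thus \eqref{eq:second}, \eqref{eq:reg} and \eqref{eq:xbar} imply
\[
\Gamma\le C(\varepsilon^2+\nu^2+\nu u).
\]
Since $z_*\in\cZ$, we have $\underline M(\bar\rho)\le M_*\le H(z_t)$. It follows that $M_*-E\underline M(\bar\rho)\le\Gamma$ and $T^{-1}\sum_tEH(z_t)\le M_*+\Gamma$. By \eqref{eq:self},
\[
u^2\le C(M_*+\Gamma+\varepsilon^2+\nu^2).
\]
Substitute this in the bound for $\Gamma$, and use $C\nu\sqrt\Gamma\le\Gamma/2+C^2\nu^2/2$. As $\Gamma$ is finite, we get
\begin{equation}\label{eq:gap}
\Gamma+\nu u\le C\big(\varepsilon^2+\nu^2+\nu\sqrt{M_*}\big).
\end{equation}

\medskip\noindent\emph{Step 4: the loss and the budget.}
Let $y=P\bar\rho-\varpi$. We have $\underline M(\bar\rho)=M(\bar\rho)-\max_{\lambda\in\Lambda}\lambda y$, and $\lambda_*$ is at distance at least $A^{-2}/2$ from both ends of $\Lambda$. Therefore
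\[
M_*-\underline M(\bar\rho)\ge\{M_*-M(\bar\rho)+\lambda_*y\}+A^{-2}|y|/2.
\]
The expression in braces is nonnegative by \eqref{eq:growth}. So both it and $|y|$ are at most $C\{M_*-\underline M(\bar\rho)\}$, and $E\ell(\bar\rho)\le C\Gamma$.

The definition of $\hat\rho$ gives $\|\hat\rho-\bar\rho\|_\infty\le A|Q(\bar\rho-\rho_0)|$. As $Q$ is independent of the pilot,
\[
E|Q(\bar\rho-\rho_0)|\le E|y|+u/\sqrt{n-m}\le C(\Gamma+\nu u).
\]
This also holds if $Q=P$. On rules bounded below by $A^{-4}/2$, the loss is Lipschitz in the supremum norm. Hence \eqref{eq:gap} and \eqref{eq:l2} prove \eqref{eq:upper}. Finally, $M(\hat\rho)\le0$ implies $\ell(\hat\rho)\ge M_*$, and Markov's inequality gives the statement on domination.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{s:minimax}
Put $\epsilon_m=m^{-\beta/(2\beta+q)}$, and divide $[0,1]^q$ into $K=\lceil m^{1/(2\beta+q)}\rceil^q$ equal cubes. On $\cF_\mu$, the eigenvalues of $\Sigma_I(v)$ and $B_I$ lie in $[1/4,k/\varpi]$, so \eqref{eq:l2} applies. It suffices to bound $E\ell$ from above and the squared $L_2$ risk from below. In this subsection, $U_j$ is the $j$th coordinate of $U$.

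\begin{proof}[Proof of the upper bound]
We use a standard inequality for least squares. Let $\mathcal G$ be a closed convex set of uniformly bounded functions in a linear space of dimension $p$. Let $\hat f$ be the least squares estimate over $\mathcal G$, from $N$ independent observations of a bounded response with regression function $f$. Then, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:ls}
\|\hat f-f\|_2^2\le\inf_{g\in\mathcal G}\|g-f\|_2^2+C(p+x)/N,
\end{equation}
where $C$ depends only on the two bounds. This follows from Corollary~5.3 of \citet{BBM}, since an $L_2$ ball of radius $t$ in the linear space has Rademacher complexity at most $t\sqrt{p/N}$.

Let $\mathcal G$ consist of the functions that are polynomials of degree at most $\lceil\beta\rceil-1$ on each cube and are bounded by a sufficiently large constant. Then $p\le CK$, and Taylor's theorem approximates each member of $\mathcal H$ uniformly within $C\epsilon_m$.

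Split the training sample into two parts whose sizes differ by at most one. On the first, compute the sample mean $\bar U$ and the estimates $\hat f_j$ and $\hat f_{ij}$ of $f_j=E(U_j\mid V)$ and $f_{ij}=E(U_iU_j\mid V)$, for $i,j$ in a common block. Let $e_1$ be the largest $L_2$ error in these at most $(k+1)d$ regressions, and let $e_2=\max_j|\bar U_j-\theta_{0j}|$. A union bound in \eqref{eq:ls} and Hoeffding's inequality give
\[
Ee_1^2\le C(\epsilon_m^2+L/m),\qquad Ee_2^2\le CL/m.
\]
Set $\hat\psi=U-\bar U$, $\hat\Pi_j=\hat f_j-\bar U_j$ and $\hat\Sigma_I=(\hat f_{ij}-\hat f_i\hat f_j)_{i,j\in I}$. Let $\hat B$ be the average over the second part of
\[
D\{\hat\psi\hat\psi^\top+(1/\varpi-1)(\hat\psi-\hat\Pi)(\hat\psi-\hat\Pi)^\top\}.
\]
Since $B=D\{\Var(U)+(1/\varpi-1)P\Sigma\}$, the bias of $\hat B_{ij}$ within a block, given the first part, is
\[
(\bar U_i-\theta_{0i})(\bar U_j-\theta_{0j})+(1/\varpi-1)P\{(\hat f_i-f_i)(\hat f_j-f_j)\}.
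\]
Let $e_3$ be the largest deviation of an entry of $\hat B$ from its conditional mean. Hoeffding's inequality gives $Ee_3^2\le CL/m$.

Now clip the eigenvalues of each $\hat\Sigma_I(v)$ and $\hat B_I$ to $[1/4,k/\varpi]$. This is a Frobenius projection onto a convex set containing the true matrix, so it does not increase the Frobenius error. Condition~\ref{c2} then holds with $A$ independent of $d,m,\mu$, and
\[
\varepsilon\le C(e_1+e_2),\qquad\zeta\le C(e_1^2+e_2+e_3).
\]
Since $e_1$ is bounded and $M_*\le\mu\le1$, Theorem~\ref{thm:upper} gives
\[
E\ell(\hat\rho)\le C\big(\epsilon_m^2+L/m+\sqrt{\mu L/m}\big).
\]
Here $L\le2\log d$. If $\mu>\epsilon_m^2+\sqrt{\mu\log d/m}$, then $\log d/m<\mu$, and the middle term is absorbed by the last. Otherwise we use $\ell(\rho_0)=M_*\le\mu$.
\end{proof}

For the lower bounds, let $V$ be uniform and $U_j=S_jZ_j$. The $S_j$ are independent random signs, independent of everything else, and $Z_j$ given $V$ is Bernoulli with mean $p_j(V)/2$. Each $p_j$ is smooth, with $Pp_j=1$ and $\|p_j-1\|_\infty\le3a_0$. Write $\Psi(p)=P\sqrt p$. We take the constant $a_0\le1/6$ so small that $\varpi\sqrt p/\Psi(p)\le1$ for every such $p$.

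In this model $\Pi=0$ and $\Sigma=\operatorname{diag}(p_j/2)$. Whatever the blocks, $s_W$ ranges over the functions $\varpi p$ with $p$ in the convex hull of $p_1,\dots,p_d$. If $s_W=\varpi p$, then $H(W,\cdot)$ is minimized at $\lambda=\Psi(p)^2/\varpi$, with value $1-\Psi(p)^2$. Let $p_*$ be the unique maximizer of the strictly concave functional $\Psi$ on the convex hull. Theorem~\ref{thm:design} gives
\begin{equation}\label{eq:hull}
\rho_*=\varpi\sqrt{p_*}/\Psi(p_*),\qquad M_*=1-\Psi(p_*)^2\le\Var\{\sqrt{p_1(V)}\}\le\|p_1-1\|_2^2.
\end{equation}
Since $p_*=\rho_*^2/P(\rho_*^2)$, any two such laws satisfy
\begin{equation}\label{eq:lip}
\|p_*-p_*'\|\le C\|\rho_*-\rho_*'\|
\end{equation}
in both the $L_2$ and the supremum norms.

Call a function even or odd according to its behavior under the reflection $v_1\mapsto1-v_1$. Let $f(v)=\cos(2\pi v_1)$, which is even, let $g$ be smooth and odd, and put $p^0=1+af$. We define laws $F_0,F_2,\dots,F_d$, under each of which the $Z_j$ are independent given $V$. Under $F_0$, let $p_1=p^0$ and $p_2=\dots=p_d=p^0+g$. For $j\ge2$, the law $F_j$ differs from $F_0$ only in that $p_j=p^0+g-\Delta f$. The next lemma shows that this change in the direction $f$ moves the maximin rule in the direction $g$, by an amount that can be much larger than $\Delta$.

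\begin{lemma}\label{lem:sep}
There is an absolute constant $c_1\in(0,1)$ with the following property. Suppose $0<a\le a_0$, $0<\Delta\le c_1a$, $\|g\|_\infty\le a$ and $\|g\|_2^2\le c_1a\Delta$. Let $\|\cdot\|$ be the $L_2$ or the supremum norm.
\begin{enumerate}
\item[(i)] All these laws have $M_*\le a^2$. The laws $F_2,\dots,F_d$ share one maximin rule, and its distance from the maximin rule of $F_0$ is at least $c\|g\|$.
\item[(ii)] If $\Delta^2\le\log d/(8m)$, then every pilot procedure satisfies $\|\check\rho-\rho_*\|\ge c\|g\|$ with probability at least $3/8$ under one of these laws.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on $M_*$ follows from \eqref{eq:hull}. Since $Pf=0$,
\[
\gamma:=-\tfrac12P\big(f/\sqrt{p^0}\big)=\tfrac12P\big[f\{1-(1+af)^{-1/2}\}\big]\ge ca.
\]
By symmetry, $P(g/\sqrt{p^0})=0$. Every element of the convex hulls in question has the form $p^0+yg-x\Delta f$ with $0\le x\le y\le1$. Concavity of the square root gives
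\begin{equation}\label{eq:tangent}
\Psi(p^0+yg-x\Delta f)\le\Psi(p^0)+x\Delta\gamma.
\end{equation}
Under $F_0$, only $x=0$ occurs, so $p_*=p^0$.

The laws $F_2,\dots,F_d$ have the same convex hull, which contains $p^0+g-\Delta f$. All its members are at least $1/2$. If $c_1$ is small enough, Taylor's theorem gives
\[
\Psi(p^0+g-\Delta f)\ge\Psi(p^0)+\Delta\gamma-C(\|g\|_2^2+\Delta^2)\ge\Psi(p^0)+\Delta\gamma/2.
\]
By \eqref{eq:tangent}, the maximizer has $y\ge x\ge1/2$. The odd part of $p_*-p^0$ is $yg$, and taking the odd part does not increase either norm. Thus $\|p_*-p^0\|\ge\|g\|/2$, and \eqref{eq:lip} proves (i).

For (ii), let $\mathsf L_j$ be the likelihood ratio of all the observations under $F_j$ against $F_0$. The law of the first-phase data and the selection mechanism cancel, so $\mathsf L_j$ is a product of at most $m$ Bernoulli likelihood ratios. Condition on the past and on the next selected subject's $V$. Under $F_0$, the next factors for different $j$ are independent, with mean one and second moment at most $1+(\Delta^2/4)/(3/16)\le1+2\Delta^2$. Hence $E_0(\mathsf L_j\mathsf L_{j'})=1$ for $j\ne j'$, and $E_0\mathsf L_j^2\le e^{2m\Delta^2}\le d^{1/4}$. It follows that
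\[
E_0\Big(\frac1{d-1}\sum_{j=2}^d\mathsf L_j-1\Big)^2\le\frac{d^{1/4}-1}{d-1}\le\frac14.
\]
The law of the observations under $F_0$ is therefore within total variation $1/4$ of their average law under $F_2,\dots,F_d$. The two error probabilities of any test between these hypotheses sum to at least $3/4$. Apply this to the test that picks whichever of the two maximin rules is nearer to $\check\rho$, and use (i).
\end{proof}

\begin{proof}[Proof of the lower bound]
First take
\[
a=a_0\sqrt\mu,\qquad\Delta=\min\big\{c_1a,\sqrt{\log d/(8m)}\big\},\qquad g(v)=\sqrt{c_1a\Delta}\,\sin(2\pi v_1).
\]
If $a_0$ is small enough, all the functions $p_j/2$ lie in $\mathcal H$, and the laws of Lemma~\ref{lem:sep} belong to $\cF_\mu$. The lemma gives
\begin{equation}\label{eq:low1}
\sup_{\cF_\mu}E\|\check\rho-\rho_*\|_2^2\ge c\,a\Delta\ge c\min\big\{\mu,\sqrt{\mu\log d/m}\big\}.
\end{equation}
The same $g$, with $d=2$, $a=a_0$ and any $\Delta\le c_1a_0$, gives the pair of laws in Remark~\ref{rem}.

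For the other term we use Assouad's method \citep[Chapter~2]{Tsy}. Fix a smooth odd function $\xi$ supported in the interior of the unit cube, with $\|\xi\|_\infty=1$. Let $\xi_l$ be its copy on the $l$th small cube, obtained by rescaling the argument. Now set $a=a_0\min(\sqrt\mu,\epsilon_m)$. For $\omega\in\{0,1\}^K$, take $Z_1=\dots=Z_d$ and
\[
p_1=\dots=p_d=p_\omega=1+a\sum_{l=1}^K\omega_l\xi_l.
\]
We have $aK^{\beta/q}\le2^\beta a_0$. So for small $a_0$, these laws belong to $\cF_\mu$ by \eqref{eq:hull}, and $p_*=p_\omega$.

Let $N_l$ be the number of measured subjects in cube $l$. By the chain rule, the Kullback--Leibler divergence from the law of the observations under $\omega$ to that with $\omega_l$ flipped is at most $Ca^2E_\omega N_l$. Its average over $\omega$ and $l$ is at most $Ca^2m/K\le Ca_0^2$. For small $a_0$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$. Thus, under the uniform prior, every estimator of $\omega$ has expected Hamming error at least $K/4$.

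Let $\check\omega$ index a maximin rule nearest to $\check\rho$ in $L_2$. By \eqref{eq:lip} and the triangle inequality,
\[
a^2\|\xi\|_2^2K^{-1}\sum_l|\check\omega_l-\omega_l|=\|p_{\check\omega}-p_\omega\|_2^2\le C\|\check\rho-\rho_*\|_2^2.
\]
The maximal risk is therefore at least $c\min(\mu,\epsilon_m^2)$. Together with \eqref{eq:low1}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plugin}}\label{s:plugin}
\begin{proof}
Put $e_n=(n\kappa_n)^{-\delta}+\kappa_n$, and note that $e_n\ge n^{-1/2}$. Condition~\ref{c3} gives $\tilde b_j-b_j=O_P(e_n)$, so $\sup_w\|\tilde s_w-s_w\|_\infty=O_P(e_n)$. Also $P_nR_1=O_P(\kappa_n)$. We shall use that $P_n-P$ is uniformly $O_P(n^{-1/2})$ on any bounded class that is uniformly Lipschitz in a bounded finite-dimensional index \citep[Example~19.7]{vdV}.

\medskip\noindent\emph{Step 1: the thresholds.}
The values $s_w(v)$ and $\lambda_w$ lie in a fixed compact subinterval of $(0,\infty)$. We restrict $\lambda$ to a slightly larger one. There the function $h_w(\lambda)=P\{r(s_w,\lambda)\}$ is uniformly Lipschitz, and almost everywhere
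\[
-h_w'(\lambda)=(2\lambda)^{-1}P\{r(s_w,\lambda)1(s_w<\lambda)\}\ge c\{1-h_w(\lambda)\}.
\]
Since $h_w(\lambda_w)=\varpi<1$, the slope is bounded away from zero on a neighborhood of $\lambda_w$ whose radius does not depend on $w$. Uniformly in $(w,\lambda)$,
\[
\kappa_n+P_n\{(1-R_1)r(\tilde s_w,\lambda)\}-h_w(\lambda)=O_P(e_n).
\]
Monotonicity in $\lambda$ therefore gives $\sup_w|\tilde\lambda_w-\lambda_w|=O_P(e_n)$, and
\begin{equation}\label{eq:rhow}
\sup_w\|\tilde\rho_w-\rho_w\|_\infty=O_P(e_n).
\end{equation}
We may work on an event, of probability tending to one, on which $\tilde s_w$ and $\tilde\lambda_w$ are uniformly bounded away from zero and infinity, and $0<\varpi-\kappa_n<P_n(1-R_1)$. On this event each $\tilde\lambda_w$ is unique.

If $\tilde s_w\le\gamma\tilde s_{w'}$ everywhere, then $r(\tilde s_w,\gamma\tilde\lambda_{w'})\le\tilde\rho_{w'}$, and so $\tilde\lambda_w\le\gamma\tilde\lambda_{w'}$. Taking $\gamma=1+C|w-w'|$ and exchanging $w$ and $w'$, we get $\|\tilde\rho_w-\tilde\rho_{w'}\|_\infty\le C|w-w'|$.

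\medskip\noindent\emph{Step 2: the derivatives.}
Fix $w$, let $w(t)=w_*+t(w-w_*)$, and denote differentiation in $t$ by a dot. We have $J(w)=\min_\lambda H\{\operatorname{diag}(w),\lambda\}$, where $H$ is continuously differentiable and the minimizer $\lambda_w$ is unique. The envelope theorem gives
\[
\frac{d}{dt}J\{w(t)\}=P\{\dot s_{w(t)}(1/\rho_0-1/\rho_{w(t)})\}.
\]
For almost every $t\in(0,1)$, all $n$ Lipschitz functions $t\mapsto\tilde\rho_{w(t)}(V_i)$ are differentiable. Fix such a $t$ and drop the subscript $w(t)$. At a point $V_i$ with $\tilde\rho=1$, the derivative $\dot{\tilde\rho}$ is zero, because $\tilde\rho\le1$. At every other point, $\tilde s/\tilde\rho^2=\tilde\lambda$. The budget equation gives $P_n\{(1-R_1)\dot{\tilde\rho}\}=0$. Hence
\[
\frac{d}{dt}\tilde J\{w(t)\}=P_n\{\dot{\tilde s}(1/\rho_0-1/\tilde\rho)\}+\tilde\lambda P_n(R_1\dot{\tilde\rho}).
\]
The last term is at most $C|w-w_*|P_nR_1$ in absolute value. By \eqref{eq:rhow} and the uniform bound on $P_n-P$, the first term differs from $dJ\{w(t)\}/dt$ by $O_P(e_n)|w-w_*|$, uniformly in $w$ and $t$. Integrating over $t$, we obtain, uniformly in $w$,
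\[
|(\tilde J-J)(w)-(\tilde J-J)(w_*)|\le O_P(e_n)|w-w_*|.
\]

\medskip\noindent\emph{Step 3: conclusion.}
By compactness and continuity, Condition~\ref{c3}(c) extends to the whole simplex with a smaller $c$. As $\tilde J(\tilde w)\le\tilde J(w_*)$,
\[
c|\tilde w-w_*|^2\le J(\tilde w)-J(w_*)\le O_P(e_n)|\tilde w-w_*|.
\]
Thus $|\tilde w-w_*|=O_P(e_n)$. Since $\rho_*=\rho_{w_*}$, Step~1 completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sup}}\label{s:sup}
\begin{proof}
In Lemma~\ref{lem:sep}, take $a=a_0$ and $\Delta=\min\{c_1a_0,\sqrt{\log2/(8m)}\}$, so that $\Delta\asymp m^{-1/2}$. Let $h=\Delta^{1/(2\beta+q)}$, let $v^0$ be the center of the unit cube, and put
\[
g(v)=c_2h^\beta\xi\{v^0+(v-v^0)/h\},
\]
with $\xi$ as in Section~\ref{s:minimax}, extended by zero. Then $g$ is odd and $\|g\|_2^2=c_2^2\Delta\|\xi\|_2^2$. For a small constant $c_2$, the conditions of the lemma hold and both laws belong to $\cF_1$. Since $\|g\|_\infty=c_2h^\beta\asymp m^{-\beta/(4\beta+2q)}$, part (ii) of the lemma gives the result.
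\end{proof}

\end{document}
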